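# A SHORT PROOF OF SUPERLINEAR CONVERGENCE FOR A PROJECTED NEWTON METHOD WITH WOLFE LINE SEARCH

Claude

*Autonomous unpublished manuscript*

**RÉSUMÉ :** On donne une preuve courte du théorème de J.F. Bonnans sur la convergence superlinéaire, sans complémentarité stricte, d'une méthode de Newton projetée. Le critère est de classe $C^2$ et les itérés convergent vers un point vérifiant la condition forte du second ordre. Les seuils définissant la métrique sont négligeables devant l'erreur, et son conditionnement reste borné. Le pas unité est alors accepté à partir d'un certain rang si la constante de décroissance est inférieure à $1/(2m+2)$, où $m$ est le nombre de bornes dégénérées. Un exemple montre que l'hypothèse de conditionnement ne peut être omise.

**ABSTRACT :** We give a short proof of J.F. Bonnans' theorem on the superlinear convergence, without strict complementarity, of a projected Newton method. The criterion is $C^2$ and the iterates converge to a point satisfying the strong second-order condition. The thresholds defining the metric are negligible compared with the error, and its condition number stays bounded. The unit step is then eventually accepted if the sufficient decrease constant is less than $1/(2m+2)$, where $m$ is the number of degenerate bounds. An example shows that the hypothesis on the condition number cannot be omitted.

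## I - INTRODUCTION

Consider the problem

$$\text{Min } f(x),\qquad x_i\ge 0,\quad i=1,\dots,n, \tag{1.1}$$

where $f$ is continuously differentiable on the nonnegative orthant, with gradient $g$. D.P. Bertsekas [1] proposed to solve it by the iteration

$$x^{k+1}=(x^k-t^kM^kg(x^k))^+,$$

with $M^k$ positive definite and partly diagonal, and with an Armijo-type rule for $t^k$. J.F. Bonnans [2] replaced this rule by an extension of the conditions of P. Wolfe [10]. His main result, Theorem 4.1 of [2], concerns matrices $M^k$ built from the Hessian. It gives a superlinear rate under the strong second-order condition, whether or not strict complementarity holds.

Results of this kind have since been obtained for other algorithms:

- trust region methods (C.J. Lin and J.J. Moré [8]),
- truncated Newton methods (F. Facchinei, S. Lucidi and L. Palagi [4]),
- affine scaling methods (C. Kanzow and A. Klug [7]).

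Wolfe-type searches along a projected path were studied again by M.W. Ferry, P.E. Gill, E. Wong and M. Zhang [5], who identify the active set at a nondegenerate limit. For the theorem of [2] itself we know of no proof other than the original one.

That proof has three parts, and we simplify each of them.

- The bounds with positive multipliers are identified in [2] by contradiction, through a four-case study of the jumps in the slope along the path. Here one sign inequality, (2.6), covers all the cases.
- The rate is obtained in [2] by constructing an auxiliary point with the implicit function theorem, and applying the quadratic estimate for Newton's method around it. Here there is no auxiliary point. The gradient is linearized once, at the solution.
- The unit step is tested in [2] through the inverse Hessian and a comparison of eigenvalues. Here both Wolfe conditions are read off from expansions in the single quantity $(x^k-x^*)\cdot H(x^*)(x^k-x^*)$, where $H$ is the Hessian.

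As a result, the Lipschitz continuity of $H$ and one of the two conditions on the thresholds are no longer needed. We also obtain a bound on the line search constant that does not depend on the eigenvalues of $H(x^*)$.

Several ingredients are borrowed. The descent inequality is due to Bertsekas. From [2] we keep the remark that a variable with positive limiting derivative hits its bound only finitely often, the splitting of the variables into two groups, and the estimate for the first group. Linearizing at the solution is the classical treatment of Newton steps (see J.E. Dennis and J.J. Moré [3]). No result of these papers is used without proof.

One hypothesis needs comment. The proof in [2] uses uniform bounds on the eigenvalues of $M^k$, which are said there to follow from the second-order condition. They do not follow from it, and the theorem is false if they are simply left out. We therefore state this hypothesis explicitly, in the weaker form of a bounded condition number.

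In §II we describe the algorithm and identify the bounds with positive multipliers. The global convergence theorem of [2] follows in a few lines. In §III we prove the main theorem. In §IV, on which that proof does not depend, we give the counterexample.

## II - THE PROJECTED VARIABLE METRIC METHOD

We write $|\cdot|$ for the euclidean norm and $y\cdot z$ for the scalar product. For $x\ge0$ let

$$I_B(x)=\{i\;;\;x_i=0\text{ and }g_i(x)>0\},$$

and let $r(x)$ be the vector $g(x)$ with its components in $I_B(x)$ replaced by zero. Thus $x$ is a Kuhn-Tucker point if and only if $r(x)=0$. We write $g^k,r^k$ for the values at $x^k$, and $g^*$ for the gradient at $x^*$. The algorithm of [2] is the following.

**Alg1**

1° Choose $x^0\ge0$ and $0<C_1<C_2<1$. Set $k=0$.

2° Stop if $r^k=0$. Otherwise choose a symmetric positive definite matrix $M^k$ such that

$$M^k_{ij}=0\quad\text{if } i\in I_B(x^k)\text{ and } j\ne i. \tag{2.1}$$

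Put $x^k(t)=(x^k-tM^kg^k)^+$ and $h(t)=f(x^k(t))$, and let $h'$ be the right derivative of $h$. Choose $t^k>0$ such that

$$h(t^k)\le h(0)+C_1t^kh'(0), \tag{2.2}$$

$$h'(t^k)\ge C_2h'(0). \tag{2.3}$$

Set $x^{k+1}=x^k(t^k)$, increase $k$ by one and repeat 2°. □

We consider only infinite sequences generated by Alg1, and we use the hypothesis

$$\lambda_{\max}(M^k)\le K\,\lambda_{\min}(M^k)\quad\text{for some } K \text{ and all } k. \tag{2.4}$$

The index $k$ is omitted when no confusion can arise. Put $d=-Mr$. By (2.1), $d$ vanishes on $I_B(x)$, where the variables stay at zero along the path, and it equals $-Mg$ elsewhere. Hence $x(t)=(x+td)^+$. The right derivative $v(t)$ of this path is

$$v_i(t)=\begin{cases}0&\text{if }x_i(t)=0\text{ and }d_i<0,\\ d_i&\text{otherwise.}\end{cases}$$

In particular $|v(t)|\le|d|$ and $h'(t)=g(x(t))\cdot v(t)$.

**Proposition 2.1.** (after Bertsekas [1]). If (2.4) holds, then

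$$-h'(0)\ge |r|\,|d|/K>0.\quad\square \tag{2.5}$$

**Proof**

If $v_i(0)\neq d_i$, then $x_i=0$ and $d_i<0=v_i(0)$. Such an index is not in $I_B(x)$, so $g_i\le0$. Therefore $h'(0)\le g\cdot d=-r\cdot Mr$. Finally $r\cdot Mr\ge\lambda_{\min}(M)|r|^2$ and $0<|d|\le\lambda_{\max}(M)|r|$. □

**Proposition 2.2.** Suppose that (2.4) holds and that $x^k\to x^*$. Then $r^k\to0$. Consequently $x^*$ is a Kuhn-Tucker point, and each $i$ with $g^*_i>0$ belongs to $I_B(x^k)$ for $k$ large. □

**Proof**

The vector $v(t^k)-v(0)$ is nonnegative, and it is supported by the indices such that $x_i^k>0=x_i^{k+1}$. An index with $g_i^*>0$ has this property only finitely often: once $g_i^k$ stays positive, $x_i^k=0$ implies $x_i^{k+1}=0$. So for $k$ large

$$g^*\cdot\big(v(t^k)-v(0)\big)\le0. \tag{2.6}$$

Using (2.5), (2.3) and (2.6) in turn, we get

$$\frac{1-C_2}{K}\,|r^k|\,|d|\;\le\;h'(t^k)-h'(0)\;\le\;(g^{k+1}-g^*)\cdot v(t^k)-(g^k-g^*)\cdot v(0).$$

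The right hand side is $o(|d|)$, so $r^k\to0$. If $g_i^*\ne0$, then $r_i^k\ne g_i^k$ for $k$ large, that is, $i\in I_B(x^k)$. In the limit, $x_i^*=0$ and $g_i^*>0$. □

We recover at once the global convergence theorem of [2], without its assumption that the gradient is bounded.

**Theorem 2.1.** If (2.4) holds and $f$ is bounded below on the orthant, then $\liminf|r^k|=0$. □

**Proof**

Suppose that $|r^k|\ge\gamma>0$ for all $k$. By (2.2) and (2.5),

$$f(x^k)-f(x^{k+1})\ge (C_1\gamma/K)\,t^k|d|\ge (C_1\gamma/K)\,|x^{k+1}-x^k|.$$

Summing over $k$ shows that $\{x^k\}$ converges, which contradicts Proposition 2.2. □

## III - THE PROJECTED NEWTON METHOD

Now let $f$ be twice continuously differentiable. Given nonnegative vectors of thresholds $\varepsilon^k,\bar\varepsilon^k$, put

$$P=I_B(x^k)\cup\{i\;;\;x_i^k\le\varepsilon_i^k\text{ and }g_i^k>\bar\varepsilon_i^k\},$$

and let $Q$ be the complement of $P$. As in [2], the metric is defined by

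$$\big((M^k)^{-1}\big)_{ij}=\begin{cases}H_{ij}(x^k)&\text{if } i=j \text{ or } i,j\in Q,\\0&\text{otherwise,}\end{cases} \tag{3.1}$$

this matrix being positive definite, as Alg1 requires. For a limit $x^*$, with $H^*=H(x^*)$, we use the hypotheses

$$z\cdot H^*z>0\quad\text{for all } z\neq0\text{ such that } z_ig_i^*=0,\ i=1,\dots,n, \tag{3.2}$$

$$|\varepsilon^k|=o(|x^k-x^*|). \tag{3.3}$$

**Theorem 3.1.** Let $f$ be twice continuously differentiable. Let $\{x^k\}$ be generated by Alg1 with the metric (3.1), the step $t=1$ being taken whenever it satisfies (2.2), (2.3). Suppose that $x^k\to x^*$ and that (2.4), (3.2), (3.3) hold. Let $m$ be the number of indices such that $x_i^*=g_i^*=0$. If

$$C_1<\frac1{2(m+1)},$$

then $t^k=1$ for $k$ large, and $|x^{k+1}-x^*|=o(|x^k-x^*|)$. □

**Remark 3.1.** This contains Theorem 4.1 of [2], read with the eigenvalue bounds [2, (2.12)] used in its proof. Those bounds imply (2.4). Condition [2, (4.4i)] says that $\varepsilon^k$ is negligible compared with the part of $g^k$ indexed by $\{i\,;\,g_i^*=0\}$. This part is $O(|x^k-x^*|)$, so (3.3) follows. The rule [2, (3.5)] tries $t=1$ first. The condition $\bar\varepsilon^k\to0$ and the Lipschitz continuity of $H$ are not needed. □

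**Proof of Theorem 3.1.**

Take $k$ large. By Proposition 2.2, $x^*$ is a Kuhn-Tucker point and the indices with $g_i^*>0$ lie in $I_B(x)$. The corresponding variables stay at their optimal value zero, and $M$ does not couple them to the others. Deleting them, we may suppose that $g^*=0$ and, by (3.2), that $H^*$ is positive definite.

Put $H=H(x^k)$, $e=x-x^*\neq0$ and $E=e\cdot H^*e$, so that $E$ is of the exact order of $|e|^2$. By Taylor's formula,

$$g=H^*e+o(|e|)=He+o(|e|),\qquad f(x)-f(x^*)=\tfrac12E+o(E). \tag{3.4}$$

Since $\varepsilon^k\to0$, we have for $k$ large

$$x_i\le\varepsilon_i\ \Longrightarrow\ x_i^*=0. \tag{3.5}$$

*The unit step is superlinear.* For $i\in P$ we have $x_i\le\varepsilon_i$ and $d_i=-r_i/H_{ii}\le0$. So by (3.5) and (3.3),

$$x_i^*=0\le x_i(1)\le x_i=e_i=o(|e|).$$

In particular $e_P=o(|e|)$, and (3.4) gives $g_Q=H_{QQ}e_Q+o(|e|)$. The principal submatrices of $H$ have bounded inverses, because $H\to H^*$. Hence

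$$d_Q=-(H_{QQ})^{-1}g_Q=-e_Q+o(|e|), \tag{3.6}$$

that is, $x_Q+d_Q=x_Q^*+o(|e|)$. Taking the positive part does not increase the distance to $x_Q^*$, so

$$x(1)-x^*=o(|e|). \tag{3.7}$$

*The unit step is accepted.* We have $|v(1)|\le|d|=O(|e|)$. By (3.7), $g(x(1))=o(|e|)$ and $f(x(1))-f(x^*)=o(E)$. With (3.4) this gives

$$h(0)-h(1)=\tfrac12E+o(E),\qquad h'(1)=o(E). \tag{3.8}$$

It remains to estimate $h'(0)=g\cdot v(0)$. For $i\in Q$, either $v_i(0)=d_i$, or $v_i(0)=x_i=0$, in which case $e_i=0$ by (3.5). So (3.6) yields $v_Q(0)=-e_Q+o(|e|)$. For $i\in P$ we have $v_i(0)=-r_i/H_{ii}$, both sides being zero if $x_i=0$. Since $g_Q\cdot e_Q=g\cdot e+o(E)=E+o(E)$, we obtain

$$-h'(0)=E+\sum_{i\in P}\frac{r_i^2}{H_{ii}}+o(E). \tag{3.9}$$

By (3.5) the sum has at most $m$ terms. Each lies between $0$ and $E+o(E)$, by (3.4) and the Cauchy-Schwarz inequality $(H^*e)_i^2\le H^*_{ii}E$. Thus

$$E+o(E)\le-h'(0)\le(m+1)E+o(E).$$

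Compare this with (3.8). For $k$ large, the lower bound shows that $t=1$ satisfies (2.3). The upper bound shows that it satisfies (2.2), because $C_1(m+1)<1/2$. So $x^{k+1}=x(1)$, and (3.7) is the conclusion. □

**Remark 3.2.** The constant found in [2, (4.16)] is also recovered. Let $\kappa$ be the condition number of $H^*$ after the deletion made above. By (3.6) and (3.9),

$$-h'(0)=r\cdot Mr+o(E)\le |g|^2/\lambda_{\min}(H)+o(E)\le\kappa E+o(E).$$

So $C_1<1/(2\kappa)$ is sufficient as well. □

**Remark 3.3.** The matrix $H(x^k)$ in (3.1) may be replaced by any symmetric matrix tending to $H^*$, with the same proof. With the exact Hessian, suppose that $H$ is locally Lipschitz and that $|\varepsilon^k|=O(|x^k-x^*|^2)$. Then the remainders in (3.6), (3.7) are $O(|e|^2)$, and the convergence is quadratic. □

## IV - THE HYPOTHESIS ON THE METRIC

If $H^*$ is positive definite, (2.4) holds automatically, because the diagonal blocks of (3.1) are principal submatrices of $H(x^k)$. In general (3.2) says nothing about the curvature in the variables with $g_i^*>0$, and these may fail to reach their bounds. The example below is in the spirit of the unconstrained examples of W.F. Mascarenhas [9] and of F. Jarre and Ph.L. Toint [6]: the iterates are chosen first, and $f$ is then fitted to them.

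**Proposition 4.1.** There exist a function $f$ on $\mathbb R^6$ with Lipschitz Hessian, a strictly complementary Kuhn-Tucker point $x^*$ satisfying (3.2), and a sequence $\{x^k\}$ with the following properties.

(i) For every $C_1\le2/5$, the sequence is generated by Alg1 with the metric (3.1) and $\varepsilon^k=\bar\varepsilon^k=0$. Each $M^k$ is positive definite. The step $t=1$ is tried and rejected, and a shorter one is accepted.

(ii) $|x^k-x^*|$ is of the exact order of $k^{-1/6}$. □

**Proof**

*The iterates.* Let $u_1,\dots,u_6$ be the canonical basis, and put

$$F(x)=x_1+\dots+x_5+\tfrac12(x_6-1)^2,\qquad x^*=u_6.$$

List the dyadic points $z^1,z^2,\dots$ of $[1,2[^3$ by increasing denominator. The first $8^j$ of them form the grid of mesh $2^{-j}$, so $|z^k-z^l|\ge l^{-1/3}/2$ for $k<l$. Put

$$w_k=k^{-1/6},\qquad q^k=(a_k,\,2+(-1)^k,\,z^k,\,0),\qquad x^k=x^*+w_kq^k,$$

where $a_k\ge1$ is chosen so that the components of $q^k$ add up to $10$. Then $x^k>0$, $F(x^k)=10w_k$, and (ii) holds.

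For $k<l$ let $D=|x^k-x^l|$. Adding the components of $x^k-x^l$ gives $10(w_k-w_l)\le\sqrt5\,D$. As $|q^l|\le10$, it follows that $w_k|q^k-q^l|\le(1+\sqrt5)D$. Use the first inequality if $l>2k$ and the second if $l\le2k$. In both cases $D$ is at least a constant times $k^{-1/2}$. So for a small $c>0$ the closed balls of center $x^k$ and radius $\rho_k=ck^{-1/2}$ are disjoint and do not contain $x^*$.

*The gradients.* Put

$$s^k=x^{k+1}-x^k,\qquad\gamma^k=\big((-1)^ku_2+u_6\big)/k,\qquad G^k=\nabla F(x^k)+\gamma^k.$$

We have $s_6^k=0$ and $s_2^k\sim-2(-1)^kw_k$, whence

$$F(x^{k+1})-F(x^k)\sim-\tfrac53k^{-7/6},\qquad G^k\cdot s^k\sim-\tfrac{11}3k^{-7/6},\qquad G^{k+1}\cdot s^k\sim\tfrac13k^{-7/6}. \tag{4.1}$$

We start the sequence at a large index $k_0$. For $k\ge k_0$ the matrix

$$S_k=\frac{G^k(G^k)^T}{|G^k\cdot s^k|}+\mathrm{Id}-\frac{s^k(s^k)^T}{|s^k|^2}$$

is positive definite, and $S_ks^k=-G^k$.

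*The function.* Let $\chi$ be a smooth function supported in the unit ball and equal to $1$ near $0$. For numbers $\tau_k\in\,]0,1[$ with $\tau_k\|S_k\|\le\rho_k$, put

$$f(x)=F(x)+\sum_{k\ge k_0}\varphi_k(x-x^k),\qquad\varphi_k(y)=\chi(y/\rho_k)\Big(\gamma^k\cdot y+\frac{\tau_k}2\,y\cdot S_ky\Big).$$

As $|\gamma^k|=O(\rho_k^2)$, the derivatives of $\varphi_k$ of order $j\le3$ are $O(\rho_k^{3-j})$, uniformly in the choice of $\tau_k$. The supports being disjoint, the series converges uniformly with its first two derivatives, and the Hessian of $f$ is Lipschitz. Moreover $f$ agrees with $F$ to second order at $x^*$. So $x^*$ is a strictly complementary Kuhn-Tucker point satisfying (3.2).

*The iteration.* At $x^k$ we have $f=F$, $g=G^k$ and $H=u_6u_6^T+\tau_kS_k$, which is positive definite. The set $P$ is empty, so $d=-H^{-1}G^k=s^k/\tau_k$ and $x^k(\tau_k)=x^{k+1}$. By (4.1) and $2/5<5/11$, the step $\tau_k$ satisfies (2.2) and (2.3) when $k_0$ is large.

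Finally $s^k$ has a positive component, since the sum of its components is $o(|s_2^k|)$. Hence $F(x^k(1))\to+\infty$ as $\tau_k\to0$, while $f-F$ is bounded independently of all the $\tau_l$. Taking each $\tau_k$ small enough, we get $h(1)>h(0)$, and the unit step is rejected. □

**Remark 4.1.** Here $g_6^*=0$ and $g_6^k=1/k\ne0$, so the threshold conditions [2, (4.4)] hold as well. What fails is the bound on the matrices $M^k$. □

## V - CONCLUSION

Under a bounded condition number, the superlinear convergence theorem of [2] rests on two elementary facts. Near the limit, the kinks of the projected path cannot account for the increase in slope required by Wolfe's rule, so the variables with positive multipliers reach their bounds. After that, the variables in $P$ are negligible compared with the error, and one Taylor expansion gives both the rate and the acceptance of the unit step. For twice continuously differentiable $f$, under (3.2) and (3.3), it is enough that $C_1<1/(2m+2)$. With strict complementarity this is the usual condition $C_1<1/2$.

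The local attraction theorem and the quasi-Newton variant of [2] have not been considered here.
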